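\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Superfast Low-Rank Approximation:\\ A Short Proof of the Dual Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\begin{itemize}
\item
Sampling with sparse multipliers yields a Low-Rank Approximation\footnote{We abbreviate this to {\em LRA}.} of a matrix from a small part of its entries, and so it must fail on some inputs.
\item
Pan, Luan, Svadlenka, and Zhao bounded the error for any fixed well-conditioned multiplier when the input is a perturbed random matrix of low rank. Their proof rests on the structural bound of Halko, Martinsson, and Tropp and on a perturbation theorem for singular spaces.
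\item
We replace both tools with an identity for two vectors and one chain of triangle inequalities. The only background is the SVD, the optimality of its truncation, and the orthogonal invariance of a Gaussian matrix.
\item
The argument gives a smaller bound, in both the spectral and Frobenius norms. It also covers samples truncated to the target rank and sampling from both sides.
\item
For truncated samples, one condition number in the original statement needs a correction, as we show with a $2\times2$ example.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sintro}

\subsection{Superfast LRA and its dual error bound}

An LRA algorithm is called {\em superfast} if its time and memory are sublinear in the size of the input matrix. No such algorithm is accurate on all inputs, yet sparse sampling often works well in practice. Pan, Luan, Svadlenka, and Zhao \cite{PLSZ16} explain this by a {\em dual} analysis, in which the input is random and the multiplier is not.

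Their central estimate is \cite[Theorem 6.4]{PLSZ16}. The input is $M=AG+E$, where $G$ is an $r\times n$ Gaussian matrix and $E$ is a perturbation. One forms the sample $MH$ for a fixed $n\times l$ multiplier $H$ and projects $M$ onto the range of $MH$ or of its rank-$r$ truncation. The theorem bounds the error by roughly $\sqrt{n/l}\,\|E\|$ if $E$ is small, $H$ is orthogonal, and $l\gg r$. We recall the exact statement in Section \ref{sknown}.

Our proof has two steps.

(i) If a contraction $K$ shrinks no vector of the row space of a matrix $N$ below the fraction $t$ of its length, then projecting $M$ onto the range of $MK$ has error at most $\|M-N\|/t$. This follows by exchanging the lengths of two vectors.

(ii) The truncated sample is itself a product $MK$. It is close to $AGH$, and so the triangle inequality provides a suitable $t$ when $N$ is the best rank-$r$ approximation of $M$.

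We never compare the singular vectors of two matrices. The complete proof consists of Lemma \ref{leswap}, Corollary \ref{coproj}, Lemma \ref{legain}, and the few lines after Theorem \ref{thmain}.

We obtain the original statement exactly as printed for every multiplier if the sample is not truncated, which is the case treated by the original proof. For truncated samples we obtain it as printed if $H$ is orthogonal or $l=r$. For general $H$ we obtain it with the condition number of $H$ in place of that of its rank-$r$ truncation. Without this replacement the statement is false (see Appendix \ref{shard}).

\subsection{Related Works}\label{srel}

The standard tool for bounding the error of sampling is \cite[Theorem 9.1]{HMT11}. A shorter route uses an oblique projector $P$ and the identity $\|I-P\|=\|P\|$. Sorensen and Embree take it for column selection \cite[Lemmas 4.1 and 4.2]{SE16} and credit Ipsen with noticing that it simplifies the proof in \cite{HMT11}. Nakatsukasa \cite[Section 3.3]{N20} takes it for general multipliers. Chiu and Demanet \cite[Corollary 2.4]{CD13} show that the reference subspace in such bounds need not be a singular space of the input.

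Our step (i) is a form of these results, and we claim no novelty for its conclusion or for the resulting bound for untruncated samples. The exchange of lengths is a known way to prove $\|I-P\|=\|P\|$ (see the survey \cite{S06}). We apply it directly to the error, so that no oblique projector has to be built or estimated.

Truncated samples of rows and columns are studied by Hamm and Huang \cite[Theorem 4.9]{HH21}. Their bound allows perturbations of any size, but truncation doubles its leading term, and the bound of \cite{PLSZ16} leaves no room for that. We too use the familiar fact that truncation at most doubles the distance to a rank-$r$ matrix (cf. \cite[proof of Lemma 4.2]{GLPSZ19}). In our step (ii), however, the factor 2 affects only a second-order term. We have not seen this step elsewhere.

\subsection{The earlier proofs}

The proof in \cite[Appendix B.2]{PLSZ16} starts from \cite[Theorem 9.1]{HMT11}, which concerns untruncated samples. It expresses the singular vectors of $AG$ through three further SVDs and then passes to $M$ by means of the perturbation theorem \cite[Theorem 8.6.5]{GL13}.

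The same authors later gave a version with explicit probabilities, \cite[Theorem 5.2]{PLSZ19}, which they name as their main result. It compares the error with the optimal one, and its proof uses the same two kinds of tools. Our Corollary \ref{coprob} contains its claim for orthogonal multipliers and gives an analogue for the others.

\subsection{Organization of the paper}

Section \ref{sdef} contains notation and step (i). In Section \ref{srnd} we describe the random inputs. In Section \ref{salg} we recall the algorithms and the known bound. In Section \ref{smain} we prove the error estimates. In Appendix \ref{sprob} we compute the failure probability. In Appendix \ref{shard} we give the $2\times2$ example.

\section{Matrix Computations: Notation and Auxiliary Results}\label{sdef}

\subsection{Basic definitions}

\begin{itemize}
\item
All matrices are real. Vectors are rows unless we say otherwise.
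\item
$\mathcal R(N)$ is the column span of $N$, and $N^+$ is its Moore--Penrose pseudo inverse. Thus $NN^+$ is the orthogonal projector onto $\mathcal R(N)$.
\item
$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A statement with $|\cdot|$ holds for each of the two matrix norms.
\item
$\kappa(N)=\|N\|\,\|N^+\|$. An $n\times l$ multiplier is {\em orthogonal} if its columns are orthonormal.
\end{itemize}

\subsection{SVD and truncation}\label{ssvd}

Let $\sigma_1(N)\ge\sigma_2(N)\ge\cdots$ be the singular values of $N$. The {\em rank-$r$ truncation} $N_r$ keeps the first $r$ terms of an SVD of $N$, with ties broken arbitrarily. We use three standard facts.

\begin{itemize}
\item[(a)]
$N_r=N\Pi$, where $\Pi$ is the orthogonal projector onto the span of the first $r$ right singular vectors.
\item[(b)]
As ${\bf w}$ runs over the span of the first $r$ left singular vectors, ${\bf w}N$ runs over the row space of $N_r$, and $\|{\bf w}N\|\ge\sigma_r(N)\|{\bf w}\|$.
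\item[(c)]
$\|N-N_r\|\le\|N-B\|$ whenever $\rank(B)\le r$ \cite[Theorem 2.4.8]{GL13}.
\end{itemize}

\subsection{Auxiliary results}

\begin{lemma}\label{leswap} {\rm [Exchange of Lengths.]}

Let $\|K\|\le1$ and $0<t\le1$. If ${\bf x}K={\bf 0}$ and $\|{\bf p}K\|\ge t\|{\bf p}\|$, then $\|{\bf x}-{\bf p}\|\ge t\|{\bf x}\|$.
\end{lemma}

\begin{proof}
This is clear if ${\bf x}$ or ${\bf p}$ vanishes. Otherwise let $\lambda=\|{\bf x}\|/\|{\bf p}\|$. The pair $\lambda{\bf p},\,{\bf x}/\lambda$ has the same lengths and inner product as the pair ${\bf x},\,{\bf p}$. Hence
\[
\|{\bf x}-{\bf p}\|=\|\lambda{\bf p}-{\bf x}/\lambda\|
\ge\|(\lambda{\bf p}-{\bf x}/\lambda)K\|=\lambda\|{\bf p}K\|\ge t\|{\bf x}\|.\qedhere
\]
\end{proof}

\begin{corollary}\label{coproj} {\rm [The Error of Projection onto a Sample.]}

Let $M,N\in\mathbb R^{m\times n}$, $\|K\|\le1$, $0<t\le1$, and $\mathcal R(U)\supseteq\mathcal R(MK)$. If $\|{\bf p}K\|\ge t\|{\bf p}\|$ for all ${\bf p}$ in the row space of $N$, then
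$$|M-UU^+M|\le|M-N|/t.$$
\end{corollary}

\begin{proof}
Let $P=I-UU^+$, so that $PMK=O$. Lemma \ref{leswap} for ${\bf x}={\bf z}PM$ and ${\bf p}={\bf z}PN$ gives $t\|{\bf z}PM\|\le\|{\bf z}P(M-N)\|$ for every ${\bf z}$. Maximize over unit vectors ${\bf z}$, or sum the squares over the coordinate vectors, and use $\|P\|\le1$.
\end{proof}

\section{Random Matrices of Low Numerical Rank}\label{srnd}

\begin{definition}\label{deffg} {\rm [Factor-Gaussian Matrices. Cf. \cite[Definition 4.1]{PLSZ16}.]}

A matrix is {\rm Gaussian} if its entries are independent standard normal variables. Let $G$ and $G'$ be Gaussian matrices of sizes $r\times n$ and $m\times r$, where $r\le\min\{m,n\}$. For $A\in\mathbb R^{m\times r}$ and $C\in\mathbb R^{r\times r}$, the matrix $AG$ is {\rm right factor-Gaussian}, and $G'CG$ is {\rm two-sided factor-Gaussian}.
\end{definition}

Unlike \cite{PLSZ16}, we do not require $A$ or $C$ to be well-conditioned.

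Fix $H\in\mathbb R^{n\times l}$ of rank $l\ge r$, and let the columns of $S\in\mathbb R^{n\times l}$ be an orthonormal basis of $\mathcal R(H)$. By orthogonal invariance $GS$ is an $r\times l$ Gaussian matrix. It has rank $r$ with probability 1, and we work on this event. Write
\begin{equation}\label{eqphi}
\nu:=\|G\|,\qquad \nu^+:=\|(GS)^+\|,\qquad \phi:=\kappa(H)\,\nu\nu^+.
\end{equation}
Here $\nu$ and $\nu^+$ are the variables $\nu_{{\rm sp},r,n}$ and $\nu^+_{{\rm sp},r,l}$ of \cite[Appendix B.2]{PLSZ16}. Since $\nu\ge\|GS\|$, we have $\phi\ge\nu\nu^+\ge1$.

\begin{lemma}\label{legain} {\rm [A Fixed Multiplier on a Random Row Space.]}

Every ${\bf p}$ in the row space of $G$ satisfies
$$\|{\bf p}\|\le\nu\nu^+\|{\bf p}S\|\le\phi\,\|{\bf p}H\|/\|H\|.$$
\end{lemma}

\begin{proof}
If ${\bf p}={\bf a}G$, then ${\bf a}={\bf p}S(GS)^+$, which gives the first bound. The second holds because $SS^T=HH^+$, and so $\|{\bf p}S\|=\|{\bf p}HH^+\|\le\|{\bf p}H\|\,\|H^+\|$.
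\end{proof}

\section{LRA by Means of Sampling}\label{salg}

\subsection{Range Finder with and without pre-multiplication}

The following are Algorithms 5.1 and 5.2 of \cite{PLSZ16}, which are based on \cite{HMT11} and \cite{TYUC17}.

\begin{algorithm}\label{alg1} {\rm [Range Finder.]}
\begin{description}
\item[{\sc Input:}] $M\in\mathbb R^{m\times n}$, a target rank $r$, and $H\in\mathbb R^{n\times l}$ of rank $l\ge r$.
\item[{\sc Computations:}] Form $MH$ and choose a matrix $U$ such that
$$\mathcal R((MH)_r)\subseteq\mathcal R(U)\subseteq\mathcal R(MH).$$
\item[{\sc Output:}] $U$ and $V=U^+M$.
\end{description}
\end{algorithm}

\begin{algorithm}\label{alg2} {\rm [Range Finder with Pre-multiplication.]}
\begin{description}
\item[{\sc Input:}] $M$, $r$, and $H$ as above, and $F\in\mathbb R^{k\times m}$ of rank $k\ge r$.
\item[{\sc Computations:}] Form $MH$, choose $U$ with $\mathcal R(U)=\mathcal R((MH)_r)$, and form $FU$ and $FM$.
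\item[{\sc Output:}] $U$ and $V=(FU)^+FM$.
\end{description}
\end{algorithm}

If $F$ and $H$ select rows and columns, then Algorithm \ref{alg2} reads at most $kn+ml$ entries of $M$.

The original algorithms ask for $\rank(U)=r$, which forces $\mathcal R(U)=\mathcal R((MH)_r)$. Algorithm \ref{alg1} allows larger ranks in order to include the untruncated sample as well. The originals also stop if $MH$ or $FU$ has numerical rank below $r$. We omit these tests, which do not change the output when there is one.

\subsection{The known error bound}\label{sknown}

Apply Algorithm \ref{alg1} to $M=AG+E$. For a parameter $\kappa\ge1$ write
\begin{equation}\label{eqxi}
\alpha:=\frac{\|E\|_F}{\sigma_r(M)-\sigma_{r+1}(M)},\qquad \xi:=4\alpha\kappa\nu\nu^+.
\end{equation}
Theorem 6.4 of \cite{PLSZ16} takes $\kappa=\kappa(H_r)$, assumes that $\alpha\le0.2$ and $\xi<1$, and asserts that
\begin{equation}\label{eqold}
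\|M-UV\|^2\le\Big(1+\frac{(\kappa\nu\nu^+)^2}{(1-\xi)^2}\Big)\|E\|^2.
\end{equation}

\section{Superfast LRA by Means of Dual Sampling}\label{smain}

\subsection{Overview}

We first bound the error of Algorithm \ref{alg1} and deduce (\ref{eqold}). Then we repeat the argument on the left side for Algorithm \ref{alg2}. The estimates hold for every realization for which the Gaussian blocks involved have full rank, and so $E$ may depend on the Gaussian factors.

\subsection{The impact of post-multiplication}

\begin{theorem}\label{thmain} {\rm [Error Bounds for a Perturbed Factor-Gaussian Input.]}

Apply Algorithm \ref{alg1} to $M=\tilde M+E$, where $\tilde M=AG$ is right factor-Gaussian, and define $\nu$, $\nu^+$, and $\phi$ by (\ref{eqphi}).

(i) If $\mathcal R(U)=\mathcal R(MH)$, then $|M-UV|\le\nu\nu^+|E|$.

(ii) Suppose that $\sigma_r(M)>0$, and write
\begin{equation}\label{eqt}
\beta:=\frac{\|E\|}{\sigma_r(M)},\qquad t:=\frac{1-\beta}{\phi}-2\beta\ \ge\ \frac{1-3\beta\phi}{\phi}.
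\end{equation}
If $t>0$, then for every choice of $U$ in the algorithm
$$|M-UV|\le|M-M_r|/t.$$
\end{theorem}

\begin{proof}
(i) Since $\mathcal R(MH)=\mathcal R(MS)$, Lemma \ref{legain} lets us apply Corollary \ref{coproj} with $K=S$, $N=\tilde M$, and the constant $1/(\nu\nu^+)$.

(ii) Scale $H$ so that $\|H\|=1$. By fact (a) of Section \ref{ssvd}, $(MH)_r=MK$, where $K=H\Pi$ and $\|K\|\le1$. By fact (c), $\|MK-MH\|\le\|\tilde MH-MH\|\le\|E\|$, and so
$$\|MK-\tilde MH\|\le2\|E\|.$$
By fact (b), every ${\bf p}$ in the row space of $M_r$ equals ${\bf w}M$ for some ${\bf w}$ with $\|{\bf w}\|\,\|E\|\le\beta\|{\bf p}\|$. Apply Lemma \ref{legain} to ${\bf w}\tilde M={\bf p}-{\bf w}E$ and obtain
\begin{equation}\label{eqchain}
\|{\bf p}K\|\ \ge\ \|{\bf w}\tilde MH\|-2\beta\|{\bf p}\|\ \ge\ \frac{\|{\bf p}-{\bf w}E\|}{\phi}-2\beta\|{\bf p}\|\ \ge\ t\|{\bf p}\|.
\end{equation}
As $t\le1$, Corollary \ref{coproj} with $N=M_r$ completes the proof.
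\end{proof}

\begin{corollary}\label{coold} {\rm [The Bound of Pan, Luan, Svadlenka, and Zhao.]}

Let $\sigma_r(M)>\sigma_{r+1}(M)$ and let $\xi<1$ in (\ref{eqxi}). Then (\ref{eqold}) holds

(i) for any $\kappa\ge1$, in particular for $\kappa=\kappa(H_r)$, if $\mathcal R(U)=\mathcal R(MH)$;

(ii) for $\kappa=\kappa(H)$ and every choice of $U$ in Algorithm \ref{alg1}.
\end{corollary}

\begin{proof}
Claim (i) follows from claim (i) of Theorem \ref{thmain}. For claim (ii), $\beta\le\alpha$ gives $3\beta\phi\le\xi$, and so $t\ge(1-\xi)/\phi$. Moreover $\|M-M_r\|\le\|E\|$ by fact (c). Hence $\|M-UV\|\le\phi\|E\|/(1-\xi)$.
\end{proof}

\begin{remark}\label{rekappa} {\rm [The Two Condition Numbers.]}
We have $\kappa(H_r)=\kappa(H)$ if $H$ is orthogonal or $l=r$. In general claim (ii) of Corollary \ref{coold} fails for $\kappa=\kappa(H_r)$ (see Appendix \ref{shard}). The later version \cite[Theorem 5.2]{PLSZ19} is stated with $\kappa(H)$.
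\end{remark}

Standard Gaussian tail bounds turn Theorem \ref{thmain} into the following estimate (see Appendix \ref{sprob}).

\begin{corollary}\label{coprob} {\rm [An Explicit Bound with a High Probability.]}

Apply Algorithm \ref{alg1} to $M=AG+E$, where $\rank(A)=r$ and $n\ge36r$. Suppose that $l\ge9r$ or $r=1$, and that $\|E\|\le\sigma_r(A)\sqrt l/(48\kappa(H))$. Then
$$|M-UV|\le10\,\kappa(H)\sqrt{n/l}~|M-M_r|$$
with a probability at least $1-e^{-l/18}-e^{-n/18}-e^{-n/72}$.
\end{corollary}

For orthogonal $H$, and with $A/\sqrt n$ in place of $A$, this implies \cite[Theorem 5.2(i)]{PLSZ19}. That result assumes $l>22(r-1)$ and an untruncated sample, and it has the factor $\sqrt{1+100n/l}$.

\subsection{The impact of pre-multiplication}

Now let $\tilde M=G'CG$ be two-sided factor-Gaussian. Let the rows of $S'$ be an orthonormal basis of the row space of the fixed multiplier $F$, and write
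$$\psi:=\kappa(F)\,\|G'\|\,\|(S'G')^+\|\ge1.$$
This is the counterpart of $\phi$ for the left side. The $k\times r$ matrix $S'G'$ is Gaussian, and again we work on the event that it has rank $r$.

\begin{theorem}\label{thtwo} {\rm [Error Bound for Sampling from Both Sides.]}

Apply Algorithm \ref{alg2} to $M=G'CG+E$. If $\sigma_r(M)>0$ and $5\beta\phi\psi<1$, then
$$|M-UV|\le\frac{\phi\psi}{1-5\beta\phi\psi}\,|M-M_r|.$$
\end{theorem}

\begin{proof}
Scale the multipliers so that $\|F\|=\|H\|=1$. Take $t>0$ from (\ref{eqt}) and let $t':=1/\psi-2\beta/t$. Then $tt'\ge1/(\phi\psi)-5\beta>0$, and $t'\le1$.

By (\ref{eqchain}), $\|{\bf w}MH\|\ge\|{\bf w}MK\|\ge t\sigma_r(M)\|{\bf w}\|$ on an $r$-dimensional space of vectors ${\bf w}$. Therefore $\sigma_r(MH)\ge t\sigma_r(M)$.

In the rest of the proof vectors are columns, and we use fact (b) and the lemmas in transposed form. Every ${\bf u}\in\mathcal R(U)$ equals $MH{\bf c}$ with $\|{\bf c}\|\le\|{\bf u}\|/\sigma_r(MH)$. Thus ${\bf e}:=EH{\bf c}$ has norm at most $(\beta/t)\|{\bf u}\|$, and ${\bf u}-{\bf e}\in\mathcal R(G')$. Lemma \ref{legain} gives
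$$\|F{\bf u}\|\ge\|{\bf u}-{\bf e}\|/\psi-\|{\bf e}\|\ge t'\|{\bf u}\|.$$

The matrix $K':=FU(FU)^+F$ satisfies $\|K'\|\le1$, $K'U=FU$, and $K'(M-UV)=O$. Apply Lemma \ref{leswap} to $K'$, ${\bf x}=(M-UV){\bf z}$, and ${\bf p}=U(U^+M-V){\bf z}$. It gives
$$t'\|(M-UV){\bf z}\|\le\|(M-UU^+M){\bf z}\|\quad\text{for all }{\bf z}.$$
Hence $|M-UV|\le|M-UU^+M|/t'\le|M-M_r|/(tt')$ by Theorem \ref{thmain}.
\end{proof}

\begin{remark}
Pre-multiplication thus costs a factor of $1/t'=\psi+O(\|E\|)$. In the corresponding estimate of \cite[Theorem 6.6]{PLSZ16}, $\psi$ is multiplied by three further condition numbers.
\end{remark}

\bigskip

\noindent{\bf\Large Appendix}
\appendix

\section{Proof of the Probability Estimate}\label{sprob}

\begin{theorem}\label{thds} {\rm [Extreme Singular Values of a Gaussian Matrix. See \cite[Theorem II.13]{DS01}.]}

Let $W$ be an $r\times q$ Gaussian matrix, $q\ge r$, and $\tau>0$. Each of the events
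$$\sigma_1(W)>\sqrt q+\sqrt r+\tau\quad\text{and}\quad\sigma_r(W)<\sqrt q-\sqrt r-\tau$$
has probability at most $e^{-\tau^2/2}$.
\end{theorem}

\begin{proof}[Proof of Corollary \ref{coprob}]
Apply Theorem \ref{thds} with $\tau=\sqrt n/6$, $\sqrt n/3$, and $\sqrt l/3$. For $l\ge9r$ it shows that the bounds
$$\|G\|\le4\sqrt n/3,\qquad\sigma_r(G)\ge\sqrt n/3,\qquad\sigma_r(GS)\ge\sqrt l/3$$
fail with probabilities at most $e^{-n/72}$, $e^{-n/18}$, and $e^{-l/18}$, respectively.

Only the third estimate used $l\ge9r$. For $r=1$ it holds for all $l$, because $X=\|GS\|^2$ is chi-square with $l$ degrees of freedom, and so
$${\rm Probability}\{X\le l/9\}\le e^{4l/9}\,\mathbb E(e^{-4X})=(e^{4/9}/3)^l\le e^{-l/18}.$$

Assume the three bounds and write $\rho:=\kappa(H)\sqrt{n/l}\ge1$ and $\sigma:=\sigma_r(A)\sqrt n/3>0$. Then $\phi\le4\rho$, $\|E\|\le\sigma/(16\rho)$, and
$$\sigma_r(M)\ge\sigma_r(A)\sigma_r(G)-\|E\|\ge15\sigma/16.$$
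Hence $\beta\le1/(15\rho)$, and (\ref{eqt}) gives
$$t\ge\frac{14}{15}\cdot\frac1{4\rho}-\frac2{15\rho}=\frac1{10\rho}.$$
Now apply claim (ii) of Theorem \ref{thmain}.
\end{proof}

\section{A Small Hard Input for a Truncated Sample}\label{shard}

\begin{example}
Let $m=n=l=2$, $r=1$, $U=(MH)_1$, and
$$H=\diag(3,1),\qquad A=\begin{pmatrix}1\\0\end{pmatrix},\qquad G=(1~~3),\qquad E=\begin{pmatrix}0&0\\ \epsilon&0\end{pmatrix}.$$
\end{example}

Here $\kappa(H)=3$, while $\kappa(H_1)=1$ and $\nu\nu^+=1$. As $\epsilon\to0$, both $\alpha$ and $\xi$ are $O(\epsilon)$. So for $\kappa=\kappa(H_1)$ the right-hand side of (\ref{eqold}) is $2\epsilon^2+O(\epsilon^3)$.

On the other hand,
$$M=\begin{pmatrix}1&3\\ \epsilon&0\end{pmatrix},\qquad (MH)(MH)^T=9\begin{pmatrix}2&\epsilon\\ \epsilon&\epsilon^2\end{pmatrix}.$$
A unit eigenvector of the latter matrix for its smaller eigenvalue is ${\bf y}=(-\epsilon/2,\,1)+O(\epsilon^2)$. It spans the orthogonal complement of $\mathcal R(U)$, and ${\bf y}M=(\epsilon/2,\,-3\epsilon/2)+O(\epsilon^2)$. Therefore
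$$\|M-UV\|^2=\|{\bf y}M\|^2=2.5\,\epsilon^2+O(\epsilon^3).$$

Fix a sufficiently small $\epsilon>0$. Then $\alpha<0.2$ and $\xi<1$, but (\ref{eqold}) fails for $\kappa=\kappa(H_1)$. By continuity the same is true for all $G$ in a neighborhood of $(1~~3)$, and hence with positive probability for a Gaussian $G$.

\begin{thebibliography}{GLPSZ19}

\bibitem[CD13]{CD13}
J. Chiu, L. Demanet, Sublinear Randomized Algorithms for Skeleton Decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 34}, 1361--1383, 2013. Numbering as in arXiv:1110.4193.

\bibitem[DS01]{DS01}
K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366, North-Holland, 2001.

\bibitem[GL13]{GL13}
G. H. Golub, C. F. Van Loan, {\em Matrix Computations}, 4th edition, Johns Hopkins University Press, 2013.

\bibitem[GLPSZ19]{GLPSZ19}
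S. Go, Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao, CUR Low Rank Approximation of a Matrix at Sublinear Cost, arXiv:1906.04112.

\bibitem[HH21]{HH21}
K. Hamm, L. Huang, Perturbations of CUR Decompositions, {\em SIAM J. Matrix Anal. Appl.}, {\bf 42}, 351--375, 2021. Numbering as in arXiv:1908.08101.

\bibitem[HMT11]{HMT11}
N. Halko, P. G. Martinsson, J. A. Tropp, Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions, {\em SIAM Review}, {\bf 53}, 217--288, 2011.

\bibitem[N20]{N20}
Y. Nakatsukasa, Fast and Stable Randomized Low-Rank Matrix Approximation, arXiv:2009.11392.

\bibitem[PLSZ16]{PLSZ16}
V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, Superfast Low-Rank Approximation and Least Squares Regression, arXiv:1611.01391.

\bibitem[PLSZ19]{PLSZ19}
V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, Low Rank Approximation at Sublinear Cost, arXiv:1906.04327.

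\bibitem[S06]{S06}
D. B. Szyld, The Many Proofs of an Identity on the Norm of Oblique Projections, {\em Numerical Algorithms}, {\bf 42}, 309--323, 2006.

\bibitem[SE16]{SE16}
D. C. Sorensen, M. Embree, A DEIM Induced CUR Factorization, {\em SIAM J. Sci. Comput.}, {\bf 38}, A1454--A1482, 2016. Numbering as in arXiv:1407.5516.

\bibitem[TYUC17]{TYUC17}
J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher, Practical Sketching Algorithms for Low-Rank Matrix Approximation, {\em SIAM J. Matrix Anal. Appl.}, {\bf 38}, 1454--1485, 2017.

\end{thebibliography}

\end{document}
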